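# Framing the Inliers: The Sample Complexity of Sever for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sever (Diakonikolas, Kamath, Kane, Li, Steinhardt and Stewart, 2019) makes a learner robust by repeatedly training it and deleting points with suspicious gradients. For least squares with bounded fourth moments and an $\varepsilon$-fraction of outliers, it was shown to reach excess risk $O(\sqrt\varepsilon)$ from $O(d^5/\varepsilon^2)$ samples. We prove that the number of samples it needs is $\tilde\Theta(d^{3/2}/\varepsilon)$. The lower bound holds for every stopping threshold and separates Sever from robust gradient descent, which needs only $\tilde O(d/\varepsilon)$ samples. It comes from an attack in which the outliers steer retraining until Sever has deleted every informative clean point. The matching upper bound holds in a regime where the regularity condition of the original analysis is false. For well-conditioned covariates, the same analysis shows that Sever needs only $\tilde O(d/\varepsilon)$ samples.

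## 1 Introduction

Robust mean estimation can be applied to learning in two ways. Robust gradient descent [PSBR20, DKK+19] filters the gradients afresh at every step. Sever [DKK+19] trains to completion, filters, and retrains, and its deletions are permanent. This lets it use an existing solver unchanged.

Permanent deletion carries a risk. In high dimensions a clean point can look like an outlier at some parameter vector, and the adversary influences which parameter vectors are visited. The analysis in [DKK+19] excludes this by assuming that one set of clean points has bounded gradient covariance at all parameters. Its Appendix D notes that robust gradient descent needs less. This raises a question: *does permanent deletion cost samples, and if so, how many?*

We answer it for least squares, the running example of [DKK+19], under that paper's distributional assumptions.

- **Lower bound.** For every stopping threshold, Sever needs $\Omega(d^{3/2}/\varepsilon)$ samples to guarantee excess risk $O(\sqrt\varepsilon)$. With a small multiple of $\varepsilon d^{3/2}$ samples and a constant threshold, it can be made to delete every clean point, on a training set where undefended least squares is almost exact.
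- **Upper bound.** The unmodified algorithm succeeds with $\tilde O(d^{3/2}/\varepsilon)$ samples.
- **Well-conditioned data.** If the second moment matrix of the covariates is at least $C\sqrt\varepsilon\, I$, then $\tilde O(d/\varepsilon)$ samples suffice.

### 1.1 Comparison to Prior Work

Theorem E.2 of [DKK+19] uses $O(d^5/\varepsilon^2)$ samples in both the general and the well-conditioned case. Cherapanamjeri et al. [CAT+20] observed that bounding the gradient covariance of a fixed set uniformly over parameters requires about $d^2$ samples. They reached $\tilde O(d/\varepsilon)$ for well-conditioned regression with a gradient method whose good set changes with the iterate. Pensia, Jog and Loh [PJL20] obtain near-linear sample complexity for nearly isotropic designs by filtering the covariates first.

Gao, Lowy, Zhou and Wright [GLZW25] achieve excess risk $O(\sqrt\varepsilon)$ from $\tilde O(d/\varepsilon)$ samples for smooth convex risks with bounded gradient covariance, which includes our setting. They compare this with the known *upper* bound for Sever. We know of no earlier lower bound showing that the algorithm itself needs more samples.

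The closest positive results concern a related alternating algorithm of Jambulapati, Li, Schramm and Tian [JLST21]. It uses $\tilde O(d^2/\varepsilon^3+d/\varepsilon^4)$ samples for hypercontractive data with condition number $O(1/\varepsilon)$. Adil, Błasiok, Chen and Sridharan [ABCS26] reduce this to $\tilde O(d/\varepsilon^4)$ for Gaussian covariates. Their errors depend better on the condition number than our well-conditioned bound does. Our results concern Sever itself and need only fourth moments, and the $d^{3/2}$ bound allows any condition number.

Outliers that cause clean points to be flagged are classically said to *swamp* them [BL94]. Attacks on data-dependent sanitizers appear in [SKL17, KSL18]. Our contribution is to make swamping repeat across retrainings and to determine the sample size at which it stops.

## 2 Framework and Results

### 2.1 Formal Setting

We use Assumption E.1 of [DKK+19], with all scales normalized to one.

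**Assumption 2.1.** Clean samples satisfy $y=\langle w^*,x\rangle+e$ with $\|w^*\|\le1$. The noise $e$ is independent of $x$, with mean zero and variance at most $1$. For all unit $v\in\mathbb R^d$, we have $\mathbb E\langle x,v\rangle^4\le1$.

Write $\Sigma=\mathbb E\,xx^\top\preceq I$. Sample $i$ has loss $f_i(w)=\frac12(\langle x_i,w\rangle-y_i)^2$ and gradient $g_i(w)$. The excess risk is
$$R(w)=\tfrac12(w-w^*)^\top\Sigma(w-w^*).$$
A training set is *$\varepsilon$-corrupted* if an adversary has inspected $n$ independent clean samples and replaced at most $m:=\varepsilon n$ of them. Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

### 2.2 Algorithm and Theory

**Sever with threshold $\theta$.** Set $S_0=[n]$. In round $t=0,1,\dots$:

1. Let $w_t$ be any minimizer of $\sum_{i\in S_t}f_i$ over the unit ball.
2. Let $\bar g_t$ be the mean of $g_i(w_t)$ over $S_t$. Let $\Lambda_t$ be the top eigenvalue of $\sum_{i\in S_t}(g_i(w_t)-\bar g_t)(g_i(w_t)-\bar g_t)^\top$, with unit eigenvector $v_t$.
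3. If $\Lambda_t\le\theta|S_t|$, return $\hat w=w_t$.
4. Compute the scores $\tau_i=\langle g_i(w_t)-\bar g_t,v_t\rangle^2$. Draw $T$ uniformly from $[0,\max_i\tau_i]$ and set $S_{t+1}=\{i\in S_t:\tau_i<T\}$.

Here $\theta$ is the constant multiple of $\sigma^2$ used in the analysis of [DKK+19]. The pseudocode there omits the factor $|S_t|$. Our lower bound holds under either convention.

**Theorem 2.2 (Lower bound).** *Let $1\le K\le1/\varepsilon$, and suppose that*
$$CK^4\le\varepsilon n\le \frac{d^{3/2}}{CK^2}.$$
*For every $\theta\ge0$ there are a distribution satisfying Assumption 2.1 and an $\varepsilon$-corruption such that, with probability at least $9/10$,*
$$R(\hat w)\ge\sqrt{K\varepsilon}/50.$$
*The labels are noiseless, and the outliers do not depend on the clean sample. If $\theta<4K$, then on the same event Sever deletes every clean point with $x\ne0$, while least squares on the whole corrupted set has arbitrarily small excess risk.*

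Thus, for large $d$, a guarantee $R(\hat w)\le A\sqrt\varepsilon$ for all $n\ge n_0$ forces $n_0=\Omega(d^{3/2}/(A^4\varepsilon))$, for any $A\ge1$. Taking $K=1/\varepsilon$ gives constant excess risk.

**Theorem 2.3 (Upper bound).** *There are absolute constants $\varepsilon_0,\theta_0>0$ such that the following hold under Assumption 2.1, for $\varepsilon\le\varepsilon_0$, $\theta\ge\theta_0$ and any $\varepsilon$-corruption, with probability at least $9/10$.*

*(a) If $\varepsilon n\ge Cd^{3/2}\log^{5/2}n$, then $R(\hat w)=O(\sqrt{\theta\varepsilon})$.*

*(b) If $\Sigma\succeq\gamma I$ with $\gamma\ge C\sqrt\varepsilon$, and $\varepsilon n\ge Cd\log^5n$, then $\|\hat w-w^*\|=O(\sqrt{\theta\varepsilon}/\gamma)$ and $R(\hat w)=O(\theta\varepsilon/\gamma)$.*

With $\theta=\theta_0$, part (a) matches Theorem 2.2 in both $d$ and $\varepsilon$, up to logarithms. For constant $\gamma$, the sample size in (b) is optimal up to logarithms even without outliers.

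### 2.3 Overview of the Attack and the Analysis

Take $\varepsilon$ constant. A clean point with $\|x\|^2\approx d$ triggers the filter by itself once its squared residual exceeds about $n/d$. Give each clean point a one-hot feature, which divides the data into about $d$ groups of size $n/d$, and a dense feature, which makes its gradient long.

To hold one group at this residual, the outliers must supply a total gradient of about $(n/d)^2$ along the group's one-hot coordinate. Shared among $n/d$ outliers, this creates an eigenvalue of about $(n/d)^3$. That is below the clean group's eigenvalue $n$ precisely when $n\lesssim d^{3/2}$, and the filter then blames the clean group.

To repeat this, we give each group two opposing families of outliers. Components in otherwise unused coordinates dictate the order in which Sever deletes the families. Deleting the first family of a pair releases the second against its group.

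For the upper bound, we show that the filter can err only when some clean points have large residuals, and that few do at any one parameter. Many can be hurt only if the iterates move far. But each round's top eigenvalue limits how far later deletions can move the iterate. Above $d^{3/2}/\varepsilon$ samples, up to logarithms, exposing new clean points costs more deletions than it produces.

## 3 Discussion

For least squares, Sever needs a factor $\tilde\Theta(\sqrt d)$ more samples than robust gradient descent. This gap belongs to the algorithm, so no better analysis can close it.

**Other filters.** Theorem 2.2 concerns the published loop, which retrains after each filtering step. Our outliers have very large covariates or labels, so screening by norm would defeat this particular instance. We make no claim about such variants.

**Other designs.** The hard distribution is ill-conditioned, as Theorem 2.3(b) requires. It is also far from Gaussian. The right exponent for ill-conditioned Gaussian covariates remains open.

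# Appendix

Appendix A proves the lower bound and Appendix B the upper bound. They can be read independently.

## A Analysis of the Attack

Set $p=K\varepsilon$. Throughout, $w^*=0$ and all clean labels are zero. The outliers replace the first samples, so the remaining clean samples are independent.

### A.1 Large Thresholds

Suppose $\theta\ge4K$. Use a single coordinate, with $x=p^{-1/4}$ with probability $p$ and $x=0$ otherwise. Insert $\lfloor m\rfloor$ copies of $(x,y)=(\eta,\eta)$, where $\lfloor m\rfloor\eta^2=\sqrt p\,n$.

With probability at least $9/10$, the number $N$ of nonzero clean points is at most $2pn$. The fitted coefficient is then $\sqrt p\,n/(\sqrt p\,n+N/\sqrt p)\in[1/3,1]$, and
$$\Lambda_0\le N/p+\lfloor m\rfloor\eta^4\le2n+2Kn\le\theta n.$$
So Sever stops immediately, with $R(\hat w)\ge\sqrt p/18$. From now on assume $\theta<4K$.

### A.2 The Construction

**Parameters.** Let $q$ be the least integer of the form $2^j-1$ with $q^{3/2}\ge10^6K^2m$. The hypotheses give $4q+1\le d$ and $q\le m/20$. Set
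$$k=\frac{2Km}q,\qquad b=4\Big\lfloor\frac m{20q}\Big\rfloor,\qquad \rho=\frac{p^{-1/4}}5,\qquad\alpha=3\rho q^{1/4},\qquad L=\frac{\alpha^2\rho^2q}{16}.$$
Since $b\ge m/(10q)$ and $L=9q^{3/2}/(10^4p)$,
$$\kappa:=\frac{k^2}{b\sqrt q}\le10^{-4},\qquad \frac L{16}>4Kn.\tag{1}$$
Fix orthonormal *category* vectors $u_1,\dots,u_q$, *dense* vectors $a_1,\dots,a_q$, and *tag* vectors $h_1,\dots,h_{2q+1}$.

**Clean data.** We use the dual BCH code. For $(\xi,\xi')\in\mathbb F_{q+1}^2$, let $z\in\{\pm1\}^q$ have coordinates $(-1)^{\mathrm{Tr}(\xi\omega+\xi'\omega^3)}$, indexed by the nonzero $\omega\in\mathbb F_{q+1}$. We need two standard facts.

- For uniform $(\xi,\xi')$, the coordinates are four-wise independent uniform signs [ABI86].
- Words from distinct pairs satisfy $|\langle z,z'\rangle|\le1+2\sqrt{q+1}\le3\sqrt q$. This is the Carlitz–Uchiyama bound [MS77, Ch. 9].

With probability $1-p$ let $x=0$. Otherwise draw $c\in[q]$ and $z$ independently and uniformly, and let
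$$x=\alpha u_c+\rho\sum_jz_ja_j.$$
Assumption 2.1 holds, because for unit $v$,
$$(\mathbb E\langle x,v\rangle^4)^{1/4}\le p^{1/4}(\alpha q^{-1/4}+3^{1/4}\rho)\le1.$$

*Group $c$* consists of the clean points of category $c$. By a Chernoff bound, some group has more than $k$ points with probability at most $qe^{-k/6}$. This is below $0.01$, since $k=\Omega(m^{1/4})$ and $m\ge C$. A word is repeated within some group with probability at most $(pn)^2/q^3\le10^{-12}$. We condition on neither event occurring.

**Outliers.** Let $\mu=k\alpha^2/(2b)$ and $s=k\alpha\rho/(2b)$. Choose
$$L/2\ge\lambda_1>\dots>\lambda_{2q}\ge L/4,$$
and define positive numbers $\beta_j,\beta$ by $b\beta_j^2=\lambda_j$ and $b\beta^2s^2=L/16$. Let $M$ be a large number, fixed below.

Each family in the table has $b$ points, divided equally among its sign choices.

| Family | Covariate | Label |
|---|---|---|
| Springs of category $c\in[q]$ | $\alpha\sqrt{k/b}\;u_c$ | $0$ |
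| Pushers $P_c^-$, $c\in[q]$ | $(-\mu u_c\pm\beta_{2c-1}h_{2c-1})/M$ | $M$ |
| Pushers $P_c^+$, $c\in[q]$ | $(\mu u_c\pm\beta_{2c}h_{2c})/M$ | $M$ |
| Anchors $A_j$, $2\le j\le q$ | $Ma_j$ | $0$ |
| Anchors $A_1$ (four sign choices) | $M(a_1\pm\beta h_{2q+1})$ | $\pm s/M$ |

We add one *payload* point $(a_1/M,\,1/M)$. The number of outliers is $4qb+1\le m$.

**States.** We name the sets that Sever will visit.

- $\mathrm I(c)$, for $c\le q+1$: the deleted points are the groups and pushers of all categories below $c$, together with any subset of those categories' springs.
- $\mathrm{II}(c)$, for $c\le q$: as in $\mathrm I(c)$, but $P_c^-$ is also deleted, and group $c$ is reduced to a nonempty subset, possibly all of it.
- $\mathrm{III}(c)$, for $c\le q$: as in $\mathrm I(c)$, but $P_c^-$ and all of group $c$ are also deleted.

**Lemma A.1.** *For large $M$, Sever does not stop in any of these states. As $M\to\infty$, its transition probabilities converge to limits with the following properties.*

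1. *For $c\le q$, it deletes exactly $P_c^-$ in $\mathrm I(c)$ and exactly $P_c^+$ in $\mathrm{III}(c)$. In $\mathrm I(q+1)$ it deletes exactly $A_1$.*
2. *From $\mathrm{II}(c)$ it moves to $\mathrm{II}(c)$, $\mathrm{III}(c)$ or $\mathrm I(c+1)$, except with probability at most $256\kappa^2/q$. It stays in $\mathrm{II}(c)$ with probability at most $8/9$.*

*Moreover, $R(w_0)\to0$.*

**Proof of Theorem 2.2 assuming Lemma A.1.** Sever starts in $\mathrm I(1)$. The limiting chain spends at most $9$ rounds in expectation in each $\mathrm{II}(c)$. It therefore reaches $\mathrm I(q+1)$ and deletes $A_1$, except with probability $9\cdot256\kappa^2<0.01$.

There are finitely many possible clean samples and states, and at most $n$ deletion rounds. Hence one finite $M$, independent of the sample, makes the failure probability at most $0.02$ and makes $R(w_0)$ as small as desired.

The surviving points are the clean zeros, some springs, the anchors $A_2,\dots,A_q$, and the payload. The vector $a_1$ fits them exactly. Because of the payload, it is the only vector in the unit ball that does. All gradients vanish there, so Sever returns $a_1$. Finally, $R(a_1)=p\rho^2/2=\sqrt p/50$. ∎

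### A.3 Proof of Lemma A.1

**The fitted model.** Fix a state and consider the minimum-norm unconstrained least-squares solution $w$. The objective is even in each tag coordinate, so these coordinates of $w$ vanish. So do coordinates that no surviving point uses.

Every other coordinate carries a spring or an anchor. On these coordinates the objective equals, up to an additive constant,
$$\Phi(w)+\frac{bM^2}2\sum_j\langle w,a_j\rangle^2+M^{-2}\Psi(w),$$
where $\Phi$ and $\Psi$ are convex quadratics independent of $M$. The function $\Phi$ is the sum of the clean and spring losses, plus the term $-b\mu\langle w,u_c\rangle$ in states $\mathrm{II}(c)$ and $\mathrm{III}(c)$. The linear terms of opposing pushers cancel.

The objective is strongly convex on these coordinates, uniformly for $M\ge1$. So $w$ stays bounded and converges to the minimizer of $\Phi$ subject to all dense coordinates being zero. In states $\mathrm I$ this limit is $0$. In states $\mathrm{II}(c)$ and $\mathrm{III}(c)$ it is
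$$\frac{k}{2(k+k')}\,u_c,$$
where $k'\le k$ is the number of survivors in group $c$.

For large $M$, therefore, $w$ lies in the unit ball. Every output of the learner is then an unconstrained solution. It has the same residuals as $w$, and the gradients sum to zero. In $\mathrm I(1)$, the spring and anchor residuals determine all category and dense coordinates, so $R(w_0)\to0$.

**The limiting gradients.** Only the survivors of group $c$ in state $\mathrm{II}(c)$ have nonzero clean gradients in the limit. These equal $rx_i$, with a common residual $r\in[\alpha/4,\alpha/2]$. The outliers' gradients have the following limits.

- A pusher's gradient is $\pm\mu u_{c'}\pm\beta_jh_j$, according to its category $c'$ and tag $j$.
- In states $\mathrm{II}(c)$ and $\mathrm{III}(c)$, the springs of category $c$ have gradients parallel to $u_c$, of length at most $\mu$. All other springs, and the payload, have zero gradient.
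- Since the gradients sum to zero, the points of $A_j$, $j\ge2$, have gradient $\varphi_ja_j$, and those of $A_1$ have gradients $(\varphi_1\pm s)(a_1\pm\beta h_{2q+1})$. In $\mathrm{II}(c)$ we have $\varphi_j=-(r\rho/b)\sum_iz_{ij}$, summed over the survivors of group $c$. In the other states $\varphi_j=0$. In all cases $|\varphi_j|\le s$.

Let $W=\sum g_ig_i^\top$, summed over the surviving outliers, in the limit. Sign symmetry makes $W$ diagonal. Its entry at $h_j$, $j\le2q$, is $\lambda_j$ while the corresponding family survives, and zero afterwards. Its entry at $h_{2q+1}$ lies in $[L/16,L/8]$. The remaining entries satisfy
$$W_{u_{c'}}\le2b\mu^2=72\kappa L,\qquad W_{a_j}\le2bs^2=8\kappa L/\sqrt q.\tag{2}$$
Both bounds are below $L/32$. The top eigenvalue is at least $L/16$ in every state, so by (1) Sever does not stop.

We show below that the limiting top eigenvalue is always simple. The scores then converge, and since $T$ is uniform, so do the transition probabilities.

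**States I and III.** The limiting gradient matrix is $W$. Its top eigenvalue is simple, and its eigenvector is the surviving tag of least index. The points carrying that tag have equal positive scores, and all others have score zero. This proves item 1.

**State II$(c)$.** Let $\Gamma$ have rows $rx_i^\top$, for the survivors $i$ of group $c$. Let $(\Lambda,v)$ be a top eigenpair of $\Gamma^\top\Gamma+W$. Then $\Lambda\ge r^2\rho^2q\ge L$. The tags are eigenvectors with eigenvalues at most $L/2$, so $v$ is orthogonal to them, and we discard those coordinates.

Put $E=\Lambda(\Lambda I-W)^{-1}$ and $\sigma=\Gamma v$. The matrix $E$ is diagonal, with entries in $[1,32/31]$, and
$$v=E\Gamma^\top\sigma/\Lambda.\tag{3}$$
Thus $\Gamma E\Gamma^\top\sigma=\Lambda\sigma$. Also, $\Gamma^\top\Gamma\preceq\Lambda I-W$ implies $\Gamma E\Gamma^\top\preceq\Lambda I$. Hence $\sigma$ is a top eigenvector of $H=r^{-2}\Gamma E\Gamma^\top-\rho^2qI$, whose entries are
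$$H_{il}=\alpha^2E_{u_c}+\rho^2\langle z_i,z_l\rangle\mathbf 1_{i\ne l}+\rho^2\sum_jz_{ij}z_{lj}(E_{a_j}-1).$$

We have $\alpha^2=9\rho^2\sqrt q$. The second term has magnitude at most $3\rho^2\sqrt q$. By (2), $0\le E_{a_j}-1\le16\kappa/\sqrt q$. It follows that
$$5\rho^2\sqrt q\le H_{il}\le15\rho^2\sqrt q.$$
By the Perron–Frobenius theorem, the top eigenvalue of $H$ is simple and we may take $\sigma>0$. By (3), $\Lambda$ is then simple too. Since $\sigma$ is proportional to $H\sigma$, all its entries lie in $[\sigma_*/3,\sigma_*]$, where $\sigma_*=\max_i\sigma_i$.

Equation (3) also gives
$$|\langle v,u_c\rangle|\le\frac{\alpha^2k\sigma_*}L,\qquad|\langle v,a_j\rangle|\le\frac{\alpha\rho k\sigma_*}L,\qquad\langle v,u_{c'}\rangle=0\quad(c'\ne c).$$
The scores, divided by $\sigma_*^2$, are therefore as follows.

- Those of group $c$ lie in $[1/9,1]$, with maximum $1$.
- Those of $P_c^+$ are all equal and at most $(72\kappa)^2<1/9$.
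- Those of the springs of category $c$ are at most those of $P_c^+$.
- Those of the anchors are at most $(2s\alpha\rho k/L)^2=256\kappa^2/q$.
- All others are zero.

So an anchor is deleted with probability at most $256\kappa^2/q$. The family $P_c^+$ is deleted only together with the whole group, and the springs only together with $P_c^+$. The whole group is deleted with probability at least $1/9$. This proves item 2. ∎

## B Analysis of Sever

Let $\ell=\log n$, $B=d/\sqrt\varepsilon$ and $D=300m$. Note that $B^2/n=d^2/m$. Write $\Delta_t=w_t-w^*$ and $D_t=n-|S_t|$. For $a>0$, let $\psi_a(r)=r^2\min(r^2,a^2)$.

**Deterministic Regularity Conditions.** The following conditions replace the uniform covariance bound of [DKK+19].

**Lemma B.1.** *If $m\ge Cd\ell$, then with probability at least $0.95$ there is a set $G$ of at least $n-5m$ uncorrupted points, all with $\|x_i\|^2\le B$, such that:*

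*(i) For all $u$ and all $a>0$,*
$$\#\{i\in G:|\langle x_i,u\rangle|>a\}\le C\big(n\|u\|^4/a^4+B\ell\|u\|^2/a^2\big).$$

*(ii) For all $\|u\|\le2$ and $a>0$, we have $\sum_G\psi_a(\langle x_i,u\rangle)\le C(n+a^2B\ell^2)$.*

*(iii) $\sum_Ge_i^2x_ix_i^\top\preceq CnI$.*

*(iv) For every $G'\subseteq G$ with $|G\setminus G'|\le D$,*
$$\Big\|\sum_{G'}e_ix_i\Big\|\le C\sqrt\varepsilon\,n,\qquad\sum_{G'}x_ix_i^\top\succeq n(\Sigma-C\sqrt\varepsilon I).$$

Fix a training set with these properties. Call round $t$ *active* if $D_t\le D$ and Sever does not stop in that round. The active rounds form an initial segment, and in each of them $\Lambda_t>\theta n/2\ge n$.

An active round has *level* $\lambda\in\{n,2n,4n,\dots\}$ if $\lambda\le\Lambda_t<2\lambda$. A point $i\in G\cap S_t$ is *exposed* in such a round if
$$|\langle x_i,\Delta_t\rangle|>a_\lambda,\qquad\text{where } a_\lambda^2=\frac\lambda{C_1B\ell^2}.$$
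The constants $C_1$ and $\theta_0$ are chosen large relative to those of Lemma B.1. The constants of Theorem 2.3 are chosen afterwards. Let $N_t$ be the set of points of $G\cap S_t$ that are not exposed in round $t$.

**Lemma B.2.** *Under either hypothesis of Theorem 2.3, in every execution, at most $m$ distinct points are exposed over all active rounds.*

**Lemma B.3.** *Under the same hypotheses, every active round satisfies $\sum_{N_t}\tau_i\le\sum_{S_t\setminus N_t}\tau_i$.*

**Proof of Theorem 2.3 assuming Lemmas B.1–B.3.** As in [DKK+19], each point is deleted with probability proportional to its score. By Lemma B.3, an active round deletes in expectation no more points from $N_t$ than from $S_t\setminus N_t$.

By Lemma B.2, deletions of the second kind total at most $5m+m$. So the expected number of deletions in active rounds is at most $12m$. With probability at least $0.96$ this number is at most $D$. In that case Sever stops in the first inactive round $t$, with $D_t\le D$.

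Let $G'=G\cap S_t$ and $\Delta=\Delta_t$. Optimality of $w_t$ gives $\langle\bar g_t,\Delta\rangle\le0$. The centered gradients sum to zero, so by Cauchy–Schwarz,
$$\sum_{G'}\langle g_i(w_t),\Delta\rangle\le-\sum_{S_t\setminus G}\langle g_i(w_t)-\bar g_t,\Delta\rangle\le\sqrt{5m\theta n}\,\|\Delta\|.$$
The left side equals $\sum_{G'}(\langle x_i,\Delta\rangle^2-e_i\langle x_i,\Delta\rangle)$. By (iv),
$$\Delta^\top\Sigma\Delta\le C\sqrt{\theta\varepsilon}\,\|\Delta\|+C\sqrt\varepsilon\,\|\Delta\|^2.$$
Part (a) follows from $\|\Delta\|\le2$. For part (b), use $\Delta^\top\Sigma\Delta\ge\gamma\|\Delta\|^2$ to absorb the last term, and solve the resulting inequality. ∎

### B.1 Proof of Lemma B.2

**A movement bound.** Let $s\le t$ be rounds and $\delta=w_t-w_s$. We claim that
$$\sum_{S_t}\langle x_i,\delta\rangle^2\le\sqrt{(D_t-D_s)\Lambda_s}\;\|\delta\|.\tag{4}$$
Optimality gives $\sum_{S_t}\langle g_i(w_t),\delta\rangle\le0$ and $\langle\bar g_s,\delta\rangle\ge0$. Hence
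$$\sum_{S_t}\langle g_i(w_t)-g_i(w_s),\delta\rangle\le-\sum_{S_t}\langle g_i(w_s)-\bar g_s,\delta\rangle=\sum_{S_s\setminus S_t}\langle g_i(w_s)-\bar g_s,\delta\rangle.$$
The first expression is the left side of (4). Cauchy–Schwarz bounds the last by the right side.

**Case (a).** We first set aside points of high leverage, using the standard log-determinant argument (see [CMP16]). Let $M_t=I+\sum_{G\cap S_t}x_ix_i^\top$. For $i\in G$, let $t_i$ be the last active round containing $i$, and put $h_i=x_i^\top M_{t_i}^{-1}x_i$. Since $M_t$ decreases with $t$, we have $x_i^\top M_t^{-1}x_i\le h_i$ for $t\le t_i$.

The inequality $\operatorname{tr}(I-A)\le-\log\det A$ gives
$$\sum_{i:t_i=t}h_i\le\log\det M_t-\log\det\Big(M_t-\sum_{i:t_i=t}x_ix_i^\top\Big).$$
This telescopes to $\sum_Gh_i\le\log\det M_0\le d\log(1+nB/d)\le2d\ell$. So at most $m/2$ points have $h_i>h:=4d\ell/m$.

Fix a level $\lambda$ and let $J=a_\lambda^4/((28h)^2\lambda)$. Divide the rounds of this level into at most $1+D/J$ epochs, according to $\lfloor D_t/J\rfloor$. Let $s$ be the first round of an epoch and $t$ a later round in it. By (4) and $\|\delta\|\le2$,
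$$\delta^\top M_t\delta\le4+2\sqrt{2\lambda(D_t-D_s)}\le7\sqrt{\lambda J}.$$
If $i\in G\cap S_t$ and $h_i\le h$, it follows that $\langle x_i,\delta\rangle^2\le7h\sqrt{\lambda J}=a_\lambda^2/4$.

Every such point exposed anywhere in the epoch therefore satisfies $|\langle x_i,\Delta_s\rangle|>a_\lambda/2$. By (i) and $\lambda\ge n$, there are at most $CB^2\ell^4/\lambda$ of these.

Now $1/J\le Ch^2B^2\ell^4/\lambda$. Summing over epochs and dyadic levels, the number of exposed points with $h_i\le h$ is at most
$$C\Big(\frac{B^2\ell^4}n+\frac{Dh^2B^4\ell^8}{n^2}\Big)\le C\Big(\frac{d^2\ell^4}m+\frac{d^6\ell^{10}}{m^3}\Big)\le\frac m2,$$
because $m\ge Cd^{3/2}\ell^{5/2}$.

**Case (b).** By (iv), $\sum_{S_t}x_ix_i^\top\succeq(\gamma n/2)I$ in active rounds. Since $(\gamma n)^2\ge mn$, inequality (4) shows that rounds $s\le t$ of level $\lambda$ satisfy
$$\|w_t-w_s\|^2\le\frac{8\lambda(D_t-D_s)}{mn}.\tag{5}$$

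We chain over dyadic scales. The values $D_t$ in active rounds are distinct integers in $[0,2^H)$, where $2^H=O(m)$ and $H=O(\ell)$. Consider the dyadic subintervals $\mathcal I$ that contain $D_t$ for some round $t$ of level $\lambda$. Let $s(\mathcal I)$ be the first such round. For the root interval set $\delta_{\mathcal I}=\Delta_{s(\mathcal I)}$. For the others set $\delta_{\mathcal I}=w_{s(\mathcal I)}-w_{s(\mathcal I')}$, where $\mathcal I'$ is the parent of $\mathcal I$.

Each $\Delta_t$ of this level is a sum of $H+1$ vectors $\delta_{\mathcal I}$. So each exposed point satisfies $|\langle x_i,\delta_{\mathcal I}\rangle|>a':=a_\lambda/(H+1)$ for some $\mathcal I$.

By (i), the root accounts for at most $CB^2\ell^8/n=Cd^2\ell^8/m$ points. For any other interval, (5) gives
$$\omega:=\|\delta_{\mathcal I}\|^2/a'^2\le C|\mathcal I|B\ell^4/(mn).$$
Since $|\mathcal I|=O(m)$, that interval accounts for at most
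$$C(n\omega^2+B\ell\omega)\le C|\mathcal I|\,d^2\ell^8/m^2$$
points. The interval lengths sum to $O(m\ell)$, so each level exposes at most $Cd^2\ell^9/m$ points.

Exposure requires $a_\lambda<2\sqrt B$, so only $O(\ell)$ levels contribute. The total is at most $Cd^2\ell^{10}/m\le m$. ∎

### B.2 Proof of Lemma B.3

Write $a=a_\lambda$, $v=v_t$ and $g_i=g_i(w_t)$. For $i\in N_t$ we have $|\langle x_i,\Delta_t\rangle|\le a$. Considering which of the two inner products is larger in magnitude gives
$$\langle x_i,\Delta_t\rangle^2\langle x_i,v\rangle^2\le\psi_a(\langle x_i,\Delta_t\rangle)+\psi_a(\langle x_i,v\rangle).$$
Since $g_i=(\langle x_i,\Delta_t\rangle-e_i)x_i$, conditions (ii) and (iii) imply
$$\sum_{N_t}\langle g_i,v\rangle^2\le C(n+a^2B\ell^2)\le\Lambda_t/100,$$
by the choice of $\theta_0$ and $C_1$.

It remains to account for centering. By Lemma B.2 and $\varepsilon\le\varepsilon_0$, we have $|S_t\setminus N_t|\le6m\le|N_t|/100$. Also,
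$$|N_t|\langle\bar g_t,v\rangle=\sum_{N_t}\langle g_i,v\rangle+\sum_{S_t\setminus N_t}\langle g_i-\bar g_t,v\rangle.$$
Cauchy–Schwarz gives $\sqrt{|N_t|}\,|\langle\bar g_t,v\rangle|\le0.2\sqrt{\Lambda_t}$. Hence $\sum_{N_t}\tau_i\le0.09\Lambda_t$, while $\sum_{S_t}\tau_i=\Lambda_t$. ∎

### B.3 Proof of Lemma B.1

Call a sample *regular* if $\|x\|^2\le B$ and $e^2\|x\|^2\le d/\varepsilon$. Since $\mathbb E\|x\|^4\le d^2$ and $\mathbb E\,e^2\|x\|^2\le d$, a sample is irregular with probability at most $2\varepsilon$. With probability at least $0.99$, at most $4m$ of the original samples are irregular. Let $G$ consist of the regular samples that were not replaced.

Each of the four estimates below concerns the original sample and holds with probability at least $0.99$.

**Conditions (i) and (ii).** We use the Gaussian perturbation argument from PAC-Bayesian margin bounds [LS02]. Fix $r\in\{1,2,4,\dots\}$ with $r\le\sqrt B$. Set $\nu^2=r^2/(8B\ell)$ and
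$$\phi(\omega,x)=\mathbf 1\{|\langle\omega,x\rangle|>r,\ \|x\|^2\le B\},\qquad Z(\omega)=\sum_{i=1}^n\phi(\omega,x_i)-2n\,\mathbb E_x\phi(\omega,x).$$
For each $\omega$ we have $\mathbb E\exp Z(\omega)\le1$. So with probability at least $1-1/n$, $\mathbb E_{\omega\sim N(0,\nu^2I)}\exp Z(\omega)\le n$. The Donsker–Varadhan inequality then gives, for all unit $u$ simultaneously,
$$\mathbb E_{\omega\sim N(u,\nu^2I)}Z(\omega)\le\frac1{2\nu^2}+\ell.$$

Suppose $\|x\|^2\le B$. The mean of $\phi(\omega,x)$ under $N(u,\nu^2I)$ is at least $1/2$ if $|\langle x,u\rangle|>r$, and at most $2/n$ if $|\langle x,u\rangle|\le r/2$. A union bound over the $O(\ell)$ values of $r$ yields, for all these $r$ and all unit $u$,
$$\#\{i\in G:|\langle x_i,u\rangle|>r\}\le4n\Pr(|\langle x,u\rangle|>r/2)+CB\ell/r^2.\tag{6}$$
Condition (i) follows by rescaling, rounding $a$ down to a power of two, and Markov's inequality. For unit $u$, the cases $a<1$ and $a\ge\sqrt B$ are trivial.

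For (ii) it suffices to treat unit $u$, because $\psi_a(2r)\le16\psi_a(r)$. Points with $|\langle x_i,u\rangle|\le1$ contribute at most $n$. For the rest, apply (6) on each dyadic shell, with $\psi_a(2r)\le\min(16r^4,4r^2a^2)$. Their contribution is at most
$$\sum_r\Big(64nr^4\Pr(|\langle x,u\rangle|>r/2)+Ca^2B\ell\Big)\le Cn\,\mathbb E\langle x,u\rangle^4+Ca^2B\ell^2.$$

**Condition (iii).** Let $\xi=ex\mathbf 1\{\text{regular}\}$. Then $\mathbb E\,\xi\xi^\top\preceq I$ and $\|\xi\|^2\le d/\varepsilon$. Since $n\ge C(d/\varepsilon)\ell$, the matrix Chernoff bound gives $\sum_i\xi_i\xi_i^\top\preceq CnI$.

**Condition (iv), first part.** Since $\mathbb E\,ex=0$, Cauchy–Schwarz gives $\|\mathbb E\xi\|\le\sqrt{2\varepsilon}$. Also $\mathbb E\|\sum_i(\xi_i-\mathbb E\xi)\|^2\le nd\le\varepsilon n^2$. So $\|\sum_i\xi_i\|\le C\sqrt\varepsilon\,n$ by Markov's inequality. By the preceding spectral bound and Cauchy–Schwarz, removing any $m+D$ terms changes the sum by at most $C\sqrt{mn}=C\sqrt\varepsilon\,n$.

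**Condition (iv), second part.** For unit $u$, let
$$Y_u=\min(\langle x,u\rangle^2,\varepsilon^{-1/2})\mathbf 1\{\text{regular}\}.$$
Then $\mathbb EY_u\ge u^\top\Sigma u-3\sqrt\varepsilon$ and $\mathbb EY_u^2\le1$. Since $Y_u\ge0$, its empirical mean falls below $\mathbb EY_u-\sqrt\varepsilon$ with probability at most $\exp(-m/2)$.

The map $u\mapsto Y_u$ is $2B$-Lipschitz on the sphere, which has a $(\sqrt\varepsilon/B)$-net of size at most $(3d/\varepsilon)^d\le n^d$. A union bound shows that the empirical mean is at least $u^\top\Sigma u-6\sqrt\varepsilon$ for all unit $u$. Removing $m+D$ points lowers the sum by at most $(m+D)\varepsilon^{-1/2}=O(\sqrt\varepsilon\,n)$. This proves (iv). ∎
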